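# Distributed Sequential Detection of an Arbitrary Additive Signal: The Noise Tail Determines the Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

***We consider $L$ nodes that know their noise density $p$ and must detect an additive signal whose distribution is unknown and may differ from node to node. The nodes report over a noisy multiple access channel. Let $\alpha$ be the error probability, $A=\log(1/\alpha)$, and $\lambda$ the total squared Hellinger separation. We show that, at low SNR, the minimax delay is within constant factors of the solution of***
$$n\lambda=\sqrt{L\,K(n)\,A}+A,\qquad K(n)=\int\min\{1,np(x)\}\,dx .$$
***The constants depend only on $p$. The result covers Gaussian, Laplace, lognormal, Pareto, Student and symmetric stable noise. For fixed $L$ and $\alpha$, noise with tail index $a$ gives delay of order $\lambda^{-(2a+2)/(2a+1)}$, so not knowing the signal costs a power of $\lambda$. A decentralised algorithm without feedback attains the bound, and no centralised sequential test improves its order.***

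Key words: Sequential detection, distributed detection, location mixtures, heavy-tailed noise.

## I. Introduction

A Cognitive Radio may use a licensed channel only after establishing that the primary user is silent. It usually knows its receiver noise, knows little about the primary's waveform, and has to work at low SNR. Several nodes therefore sense together and report to a fusion centre (FC), which decides sequentially. For known distributions, asymptotically optimal decentralised tests are given in [2], [3]. A noisy reporting multiple access channel (MAC) is treated in [4].

Ganguly, Sahasranand and Sharma [1] dispense with knowledge of the alternative. Adding an independent signal cannot lower entropy, so they test the noise law $P_0$ against
$$\{P: D(P\|P_0)\ge\lambda,\ H(P)\ge H(P_0)\}.$$
Each node accumulates $-\log p(X_k)-H(P_0)-\lambda/2$. Under the null, the increments have mean $-\lambda/2$ and a variance independent of $\lambda$. The resulting single-node delay guarantee is of order $A/\lambda^2$. A test that knows the signal law needs only order $A/\lambda$.

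The entropy class is a relaxation of the class one cares about, namely noise plus some signal. We ask how much of the gap between $1/\lambda^2$ and $1/\lambda$ remains without this relaxation. The answer depends on the noise through $K(n)$, which is, up to constants, the expected number of unit intervals occupied by $n$ noise samples. The three noise families simulated in [1] (Gaussian, lognormal and Pareto) give three different answers.

The closest earlier work concerns mixture detection. Ingster [5], Donoho and Jin [6], and Cai and Wu [7] determine detection boundaries for sparse mixtures at the level of exponents. Arias-Castro and Ying [8] show that, in power-law noise, a scan test adapts to one unknown shift with no loss in the exponent. Our result shows that such adaptation is impossible for a general signal law. For Gaussian noise, Jiang and Zhang [9] show that the nonparametric likelihood ratio test detects Hellinger separation $n^{-1/2}$ up to logarithmic factors, under tail conditions on the signal. In [10] they bound its null statistic between orders $\sqrt{\log n}$ and $\log n$. Our Gaussian single-node case gives the exact squared separation, $(\log n)^{1/4}/n$, with no condition on the signal.

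Rates of the form $\sqrt{KA}+A$ are familiar from $K$-dimensional testing problems [11], [12]. See also [13] for Hellinger identity testing, [14] for the orthant, and [15] for rates that depend on the null distribution. We use the second moment method with sparse priors [5], [11] and the square-root transform of Poisson counts [16]. The new steps are a reduction of the whole convolution class to $K(n)$ coordinates without logarithmic loss, and a matching family of signals.

Section II gives the model, the main result and the algorithm. Sections III and IV analyse a single node and the decentralised algorithm. Section V proves the lower bound. Section VI evaluates the delay in examples, Section VII records two extensions, and Section VIII concludes.

## II. System Model

Node $l\in\{1,\dots,L\}$ observes an i.i.d. real sequence $X_{k,l}$, $k\ge1$. The nodes are independent. Write $h^2(P,P_0)=\int(\sqrt{dP}-\sqrt{dP_0})^2$. The hypotheses are:

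$H_0$: every node observes $P_0$, which has known density $p$.

$H_1$: node $l$ observes $P_0*\mu_l$, where the $\mu_l$ are arbitrary probability measures with $\sum_l h^2(P_0*\mu_l,P_0)\ge\lambda$.

Since $h^2\le D$, for $L=1$ these alternatives belong to the class in [1]. Separation in divergence alone would not allow uniform error control. Indeed, $\mu=(1-\epsilon)\delta_0+\epsilon\delta_s$ changes $P_0$ by at most $\epsilon$ in total variation, while the divergence tends to infinity with $s$.

At time $k$, node $l$ sends $Y_{k,l}\in[-b,b]$, a possibly randomised function of its observations so far. The FC receives $\sum_lY_{k,l}+Z_k$, with $Z_k$ i.i.d. $\mathcal N(0,\sigma^2)$. It stops at a time $N$ and decides. We require $P_{FA}\le\alpha$, and $P_{MD}\le\alpha$ under every alternative. Let $E_{DD}^*$ be the infimum over such algorithms of
$$E_{DD}=\tfrac12\Big(E_0[N]+\sup_{H_1}E_1[N]\Big).$$

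Constants $c,C>0$ depend only on $p$, and $\asymp$ means equality up to such constants. Translating or rescaling the observations leaves the problem unchanged and changes $K$ by a bounded factor. Up to these operations, we assume that $p$ is of one of the following types.

- **(a)** Standard Gaussian.
- **(b)** $p\in C^2(\mathbb R)$, $|p'|+|p''|\le Cp$, and $p(x)\asymp e^{-V(|x|)}$ for a concave nondecreasing $V:[0,\infty)\to\mathbb R$. Examples are logistic, Student and non-Gaussian symmetric stable noise.
- **(c)** $p=0$ on $(-\infty,0)$, and the conditions in (b) hold on $[0,\infty)$. Examples are Pareto and exponential noise.
- **(d)** Laplace, $p(x)=e^{-|x|}/2$.
- **(e)** Lognormal.

In case (a), $K(n)\asymp\sqrt{\log n}$. In the other cases $K(n)\ge c\log n$, because $-\log p$ grows at most linearly in the right tail.

Put $\Gamma(n)=\sqrt{LK(n)A}+A$. Since $K(yn)\le yK(n)$,
$$\Gamma(yn)\le\sqrt y\,\Gamma(n)\qquad(y\ge1).\tag{1}$$
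Hence $n\lambda=\Gamma(n)$ has a unique positive solution $n^*$.

**Theorem 2.1.** There are $c,C,\lambda_0>0$, depending only on $p$, such that for all $L\ge1$, $0<\alpha\le1/4$ and $0<\lambda\le\lambda_0$,
$$c\,n^*\le E_{DD}^*\le C\Big(n^*+\frac{\sigma^2}{b^2}A\Big).$$
The lower bound also holds for centralised sequential tests.

As $n^*\ge A/\lambda$, the two bounds have the same order whenever $\lambda\le b^2/\sigma^2$.

The algorithm uses a local statistic $T_l$, constructed in Section III, and the parameters
$$n=\lceil C_1n^*\rceil,\qquad\tau=C_2\Gamma(n),\qquad r=\lceil32\sigma^2b^{-2}\log(16/\alpha)\rceil .$$

(i) Node $l$ computes $T_l$ from two batches of observations, each of size $n$ plus an independent Poisson$(n)$ number. If either Poisson number exceeds $3n$, the node stays silent.

(ii) Starting after time $8n$, it sends $b\,\mathbf 1\{|T_l|>\tau\}$ for $r$ slots.

(iii) For $r$ further slots it sends $(bT_l/\tau)\mathbf 1\{|T_l|\le\tau\}$.

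(iv) The FC averages its input over each of the two phases. It decides $H_1$ if either average exceeds $b/2$, and $H_0$ otherwise.

## III. Performance Analysis for a Single Node

We drop the index $l$, take $n$ large, and write $K=K(n)$, $P=P_0*\mu$ and $h^2=h^2(P,P_0)$. Define
$$m=\int_{|s|\le1}s\,d\mu,\qquad v=\int\min(s^2,1)\,d\mu,\qquad\psi(x,y)=\min\{x^2/y,\,|x|\},$$
with $\psi(x,0)=|x|$. The function $\psi$ is homogeneous of degree one, increasing in $|x|$ and decreasing in $y$. Also $\psi(x+x',y)\le4\psi(x,y)+4\psi(x',y)$. The a.e. derivative $p'$ satisfies $\int p'^2/p<\infty$ in all five cases.

The first lemma says that, apart from a part controlled by $m$ and $v$, the signal perturbs $p$ with a known sign. This prevents cancellation inside cells.

**Lemma 3.1.** There are a function $\varsigma:\mathbb R\to\{-1,1\}$, a set $B$ and a family $\mathcal I$ of disjoint intervals, none depending on $\mu$, with the following properties.

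On each $I\in\mathcal I$, $\varsigma$ is constant and $nP_0(I)\ge c$. Also $nP_0(B)\le CK$. The size of $\mathcal I$ is at most $C\log n$ in case (a), and at most $CK$ otherwise.

For every $\mu$ we can write
$$p*\mu-p=-mp'+\Delta+\varsigma q,\qquad q\ge0,\qquad\int\Delta^2/p\le Cv^2,\tag{2}$$
where $\Delta=0$ on $\{p=0\}$. With $Q(I)=\int_Iq$,
$$\int\psi(q,p)\le C\Big[v^2+Q(B)+\sum_{I\in\mathcal I}\psi\big(Q(I),P_0(I)\big)\Big].\tag{3}$$

**Proof.** Let $\nu$ be the restriction of $\mu$ to $\{|s|>1\}$, so $\nu(\mathbb R)\le v$. Put
$$R(x)=\int_{|s|\le1}[p(x-s)-p(x)+sp'(x)]\,d\mu(s).$$
Then $p*\mu-p=-mp'+R-\nu(\mathbb R)p+p*\nu$.

Except in the regions listed next, take $q=p*\nu$ and $\varsigma=1$. The bound on $\Delta$ there follows from $|R(x)|\le v\sup_{|s|\le1}|p''(x-s)|$.

- In case (c), take $q=p*\mu$ on $x<0$. Extend $p|_{[0,\infty)}$ to a positive $C^2$ function $\tilde p$ on $[-1,\infty)$. On $(0,1)$ take $\varsigma=-1$ and $q(x)=\int_{(x,1]}\tilde p(x-s)\,d\mu\asymp\mu((x,1])$. There $R+q$ and $p*\nu$ are $O(v)$, and go into $\Delta$.
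- In case (d), the same argument applies on $(0,1)$ with $q(x)=\int_{(x,1]}\sinh(s-x)\,d\mu$, and symmetrically on $(-1,0)$.
- In case (e), rescale so that $p',p'',p'''\ge0$ on $(-\infty,3]$. By Taylor's formula, $R$ is nonnegative, nondecreasing and $O(v)$ on $x<2$. Take $q=p*\nu+R$ there, with $\varsigma=1$.

This proves (2).

*Cells in cases (b)–(e).* Partition the support of $p$ as follows, assigning to each cell $I$ a partner cell $I^+$.

Outside the exceptional regions, use unit intervals. In (b) and (d) each is its own partner, because $\log(p*\nu)$ is Lipschitz when $\nu\neq0$. In (c) and (e) the partner is the next interval on the right. Here $e^{Cx}p(x)$ is nondecreasing, and hence so is $e^{Cx}(p*\nu)(x)$.

In the exceptional intervals of (c) and (d), use dyadic cells shrinking to $0$. The partner is the next cell towards $0$.

In (e), use the cells $[x_{i+1},x_i)$, where $x_0=2$ and $p(x_i)=2^{-i}p(2)$. The partner is the next cell on the right. Since $\log x_i=c_1-c_2\sqrt{i+c_3}$ with $c_2,c_3>0$, consecutive cells have comparable lengths. The cell $[x_1,2)$ needs no partner: on it $q\le Cv$ and $p\ge c$, so it contributes $O(v^2)$ to (3).

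For every other cell, $|I|\asymp|I^+|$, the density $p$ varies by a bounded factor on $I\cup I^+$, and $\sup_Iq\le C\inf_{I^+}q$. Therefore
$$\int_I\psi(q,p)\le C\psi\big(Q(I^+),P_0(I^+)\big).$$
Let $\mathcal I$ consist of the cells with $nP_0(I)\ge1$ and their partners. Let $B$ be the complement of the union of the cells with $nP_0(I)\ge1$. No cell is the partner of more than one cell, and $\psi(q,p)\le q$ on $B$. This gives (3). Finally,
$$|\mathcal I|+nP_0(B)\le C\sum_I\min\{1,nP_0(I)\}\le C(K+\log n)\le CK,$$
because the masses of the shrinking cells decay geometrically.

*Cells in case (a).* Let $t>0$ solve $p(t)=t/n$, so $t\asymp K$, and put $J=\lceil t\rceil$. Cut $[-t,t)$ into $2J$ equal *blocks*, and each block into $J$ equal cells. Let $\mathcal I$ be these cells and $B$ their complement. Then $nP_0(I)\ge1/4$ and $nP_0(B)\le2$.

Shifts with $|s|>t$ send at least half their mass into $B$, so their total contribution to $\int q$ is at most $2Q(B)$. The rest of $q$ has logarithmic derivative at most $2t$ in absolute value on $[-t,t]$, and so does $p$. Both therefore vary by a bounded factor on each cell. This gives (3), cell by cell. ∎

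We now construct the statistic. Let $f_1=-C_3p$ and $f_2=\arctan(\cdot)/E_0[(1+X^2)^{-1}]$. Both are bounded. Since $|\hat p|\ge1/2$ near zero, Plancherel's theorem gives $\|p-p(\cdot-s)\|_2^2\ge c\min(s^2,1)$. Thus, for large $C_3$,
$$E_Pf_1-E_0f_1=\frac{C_3}2\int\|p-p(\cdot-s)\|_2^2\,d\mu\ge v,\qquad E_Pf_2-E_0f_2=m+O(v),\tag{4}$$
the second relation following from Taylor's formula.

A batch consists of $n$ observations followed by a Poisson$(n)$ sample. Let $M_I$ count the points of the Poisson sample in $I$. Let $\Psi$ be the vector with coordinates
$$\sqrt{M_I}\quad(I\in\mathcal I),\qquad n^{-1/2}\sum_{k\le n}f_i(X_k)\quad(i=1,2),$$
each centred by its mean under $P_0$. The second batch gives an independent copy $\Psi'$. Put $\theta=E_P\Psi$ and $U=\langle\Psi,\Psi'\rangle$.

From the first batch also form
$$G=\sum_{\text{Poisson sample}}\varsigma(X_k)\mathbf 1_B(X_k)+\sum_{k\le n}g(X_k),\qquad g=C_4\sqrt{P_0(B)}\,f_1+\Big(\int_B\varsigma p'\Big)f_2,$$
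again centred under $P_0$. In cases (b)–(e), let $\Pi$ be the identity and set
$$T=U+G .$$

In case (a) there are too many cells, and we pool them. Let $\Pi$ be the orthogonal projection that replaces the coordinates within each block by their average, except in the two outermost blocks at each end. It leaves all other coordinates unchanged, and its rank is at most $6J\le CK$. Set
$$T=U_\Pi+G+(U-C_5\log n)^+,\qquad U_\Pi=\langle\Pi\Psi,\Pi\Psi'\rangle .$$

We need two facts about $M\sim$ Poisson$(y)$ and $\omega(y)=E\sqrt M$:
$$\omega'(y)\asymp(1+y)^{-1/2},\qquad Ee^{z(\sqrt M-\omega(y))}\le e^{Cz^2}\quad(z\in\mathbb R).\tag{5}$$
For the first, $\omega'(y)=E[\sqrt{M+1}-\sqrt M]\asymp E(M+1)^{-1/2}$. By Jensen's inequality the last expectation lies between $(1+y)^{-1/2}$ and $\min(1,1/y)^{1/2}$. For the second, the Chernoff exponent $x\log(x/y)-x+y$ is at least $(\sqrt x-\sqrt y)^2$. Hence $\Pr(|\sqrt M-\sqrt y|\ge u)\le2e^{-u^2}$, which implies the claim.

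**Lemma 3.2.** For large $C_4$,
$$n(m^2+v^2)\le C|\Pi\theta|^2,\qquad E_PG\ge nQ(B),\qquad nh^2\le C(|\theta|^2+E_PG).$$

**Proof.** The first inequality follows from (4), since $\Pi$ keeps the last two coordinates.

By Cauchy–Schwarz, $|\int_B\varsigma p'|\le C\sqrt{P_0(B)}$ and $\int_B|\Delta|\le Cv\sqrt{P_0(B)}$. In $E_PG$ the terms containing $m$ cancel. Thus (2) and (4) give $E_PG/n\ge Q(B)+(C_4-C)v\sqrt{P_0(B)}$, which proves the second inequality.

By (5), $\theta_I$ has the sign and order of $\sqrt{1+nP(I)}-\sqrt{1+nP_0(I)}$. As $nP_0(I)\ge c$, it follows that $\theta_I^2\ge cn\,\psi(P(I)-P_0(I),P_0(I))$. By (2) and Cauchy–Schwarz,
$$\psi\big(Q(I),P_0(I)\big)\le C\theta_I^2/n+4\int_I(\Delta-mp')^2/p.\tag{6}$$
Also
$$h^2\le\int\psi(p*\mu-p,p)\le C(m^2+v^2)+4\int\psi(q,p).\tag{7}$$
Combining (3), (6) and (7) proves the third inequality. ∎

**Lemma 3.3.** In case (a), fix a constant $C_6$. For large $n$, if $|\theta|^2\le C_6\log n$, then $nh^2\le C(|\Pi\theta|^2+E_PG)$.

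**Proof.** Remove the outermost block at each end, leaving $[-t',t')$ with $t'\le t-1/2$. On the removed blocks, the cellwise proof of (3), together with (6), bounds $\int\psi(q,p)$ by $C(|\Pi\theta|^2/n+Q(B))$. By (7) and Lemma 3.2, it remains to prove the same bound on $[-t',t')$.

Cells there have $nP_0(I)\ge ce^{t/2}\gg\log n$. The hypothesis and (5) therefore force $P(I)\asymp P_0(I)$. Put $u=q/\sqrt p$. By (2) and (5),
$$\frac{\theta_I}{\sqrt n}=c_I|I|^{-1/2}\int_Iu+\zeta_I,\qquad c_I\asymp1,\qquad\sum_I\zeta_I^2\le C(m^2+v^2).$$
The first terms are nonnegative, and $J|I|\asymp1$. Applying $\Pi$ gives
$$S:=\sum_D\Big(\int_Du\Big)^2+\sum_{I\subset D_-\cup D_+}\frac1{|I|}\Big(\int_Iu\Big)^2\le\frac Cn|\Pi\theta|^2.$$
Here $D$ ranges over the blocks of $[-t',t')$, and $D_-,D_+$ are the first and last of these. For these two blocks we also used Cauchy–Schwarz.

Completing the square,
$$u(x)=\int e^{-(x-2s)^2/4}\,d\tilde\nu(s),\qquad d\tilde\nu=(2\pi)^{-1/4}e^{s^2/2}\,d\nu .$$
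Split this integral according to $s$, and use $\psi(q,p)\le\min(u^2,q)$ for each part.

- The part $u_1$ with $2s\in[-t',t')$ satisfies
$$\int u_1^2=C\iint e^{-(s-s')^2/2}\,d\tilde\nu\,d\tilde\nu\le C\sum_D\tilde\nu\{2s\in D\}^2\le CS,$$
where the double integral is over this range of shifts.
- The part $u_2$ with $t'/2\le s\le t$ satisfies $u_2(x-y)\le e^{-y^2/4}u_2(x)$ for $x\le t'$ and $y\ge0$. Hence $\int_{-\infty}^{t'}u_2^2\le C\int_{D_+}u_2^2$. This is at most $CS$, because $u_2$ varies by a bounded factor on each cell. Negative shifts are treated symmetrically.
- Shifts with $|s|>t$ contribute at most $2Q(B)$.

Thus $\int_{-t'}^{t'}\psi(q,p)\le C(S+Q(B))$. ∎

**Lemma 3.4.** Let $d$ be the rank of $\Pi$. For $|z|\le c$,
$$\log E_Pe^{z(U_\Pi-|\Pi\theta|^2)}\le Cz^2(d+|\Pi\theta|^2),$$
$$\log E_Pe^{z(G-E_PG)}\le Cz^2(K+|\Pi\theta|^2+E_PG).$$
The first bound also holds with $\Pi$ replaced by the identity and $d$ by $|\mathcal I|+2$.

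**Proof.** The Poisson counts are independent of each other and of the first $n$ observations. By (5) and Hoeffding's lemma, $W=\Psi-\theta$ satisfies $Ee^{\langle x,W\rangle}\le e^{C|x|^2}$ for every vector $x$. Projection preserves this property, so it suffices to treat the identity in dimension $d$.

Write $U-|\theta|^2=\langle\theta,W\rangle+\langle\theta+W,W'\rangle$ and integrate out $W'$. Next use
$$e^{2Cz^2|W|^2}=E_\xi e^{2\sqrt Cz\langle\xi,W\rangle},$$
with $\xi$ standard Gaussian, and integrate out $W$. The moment generating function is at most $e^{4Cz^2|\theta|^2}(1-16C^2z^2)^{-d/2}$. This proves the first bound.

Since $\|g\|_\infty\le C\sqrt{P_0(B)}$, the Poisson formula and Hoeffding's lemma bound the second logarithm by $Cz^2n(P(B)+P_0(B))$. By (2), $P(B)\le C(P_0(B)+m^2+v^2)+Q(B)$. Now apply Lemma 3.2. ∎

**Theorem 3.5.** There is $z_0\in(0,1]$ such that, for large $n$, all $\mu$ and $0\le z\le z_0$,
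$$E_0e^{\pm zT}\le e^{Cz^2K+n^{-2}},\qquad E_Pe^{-zT}\le e^{Cz^2K-cznh^2}.$$

**Proof.** By Cauchy–Schwarz and Lemma 3.4, for small $z_0$,
$$\log E_0e^{\pm z(U_\Pi+G)}\le Cz^2K,\qquad\log E_Pe^{-z(U_\Pi+G)}\le Cz^2K-\tfrac z2(|\Pi\theta|^2+E_PG).$$
In cases (b)–(e), Lemma 3.2 finishes the proof.

In case (a), Lemma 3.4 lets us choose $C_5$ so that $E_0e^{2z_0(U-C_5\log n)}\le n^{-2}$. Then $E_0e^{2z(U-C_5\log n)^+}\le1+n^{-2}$. Cauchy–Schwarz gives the null bound, after decreasing $z_0$ if necessary.

Under $P$, if $|\theta|^2\le C_6\log n$, discard the nonnegative third term of $T$ and use Lemma 3.3. Otherwise use $T\ge U_\Pi+G+U-C_5\log n$. Hölder's inequality and Lemma 3.4 give
$$\log E_Pe^{-zT}\le(Cz^2+zC_5)\log n-(z-Cz^2)(|\theta|^2+E_PG).$$
For small $z_0$ and large $C_6$, this is at most $-\frac z2(|\theta|^2+E_PG)$. Lemma 3.2 applies. ∎

## IV. Performance of the Decentralised Algorithm

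**Theorem 4.1.** For suitable $C_1,C_2,\lambda_0$, the algorithm of Section II has $P_{FA}\le\alpha$ and $P_{MD}\le\alpha$. It stops at time $8n+2r\le C(n^*+A\sigma^2/b^2)$.

**Proof.** We have $n\ge(\sqrt L+A)/\lambda_0$. For small $\lambda_0$, therefore, $n$ is large and $L\le n^2$.

The probability that some Poisson size exceeds $3n$ is at most $2Le^{-n}\le\alpha/4$. The probability that the channel noise moves either average by more than $b/4$ is at most $4e^{-rb^2/(32\sigma^2)}\le\alpha/4$. It remains to analyse the untruncated independent variables $T_l$ over a noiseless channel.

Put $S_j=T_1+\dots+T_j$ and $z=\min\{z_0,\sqrt{A/(LK)}\}$. Then $z^2LK\le A$ and $z\tau\ge C_2z_0A$.

Under $H_0$, Theorem 3.5 gives, for large $C_2$,
$$\Pr(|S_j|\ge\tau/12)\le2e^{CA+1-z\tau/12}\le\alpha/6 .$$
Etemadi's inequality [17, Theorem 22.5] states that sums of independent variables satisfy $\Pr(\max_j|S_j|\ge3x)\le3\max_j\Pr(|S_j|\ge x)$. Thus, with probability at least $1-\alpha/2$, every $|S_j|<\tau/4$, and so every $|T_l|<\tau/2$. The noiseless value in the first phase is then $0$, and in the second it is below $b/4$. The FC decides $H_0$.

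Under $H_1$, (1) gives $\Gamma(n)\le n\lambda/\sqrt{C_1}$. For large $C_1$ we therefore have $cn\lambda\ge2\tau$, with $c$ as in Theorem 3.5. Consequently
$$\Pr(S_L\le\tau)\le e^{CA+z\tau-czn\lambda}\le e^{CA-z\tau}\le\alpha/2 .$$
Suppose $S_L>\tau$. If some $|T_l|>\tau$, the first noiseless value is at least $b$. Otherwise the second equals $bS_L/\tau>b$. In either case the FC decides $H_1$. ∎

## V. Lower Bound on the Delay

We first find many shifts whose effects on the noise are nearly orthogonal.

**Lemma 5.1.** Let $0<\eta\le1$ and let $n$ be large. There are a finite set $\mathcal S$ of positive integers and numbers $\epsilon_s>0$, $\kappa_s\in(0,1]$, with $\sum\epsilon_s\le1$ and $\sum\kappa_s\ge cK$, such that the following hold with constants independent of $\eta$.

a) The matrix $\Sigma_{ss'}=n\epsilon_s\epsilon_{s'}\int p(x-s)p(x-s')/p(x)\,dx$ has row sums at most $C\eta^2$ and total sum at most $C\eta^2K$.

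b) For every $F\subset\mathcal S$, the signal law $\mu_F=\delta_0+\sum_{s\in F}\epsilon_s(\delta_s-\delta_0)$ satisfies
$$nh^2(P_0*\mu_F,P_0)\ge c\eta^2\sum_{s\in F}\kappa_s .$$

**Proof.** *Case (a).* Take the integers $1\le s\le\frac12\sqrt{\log n}$, with $\kappa_s=1$ and $\epsilon_s=\eta n^{-1/2}e^{-s^2/2}$. Then $\Sigma_{ss'}=\eta^2e^{-(s-s')^2/2}$, which proves a).

On $[2s,2s+1)$, the ratio $\epsilon_sp(x-s)/p(x)=\eta n^{-1/2}e^{sx-s^2}$ lies between $2\sum_{s'}\epsilon_{s'}$ and $1$. For $s\in F$, this interval therefore contributes to $h^2$ at least
$$c\int_{2s}^{2s+1}\frac{\epsilon_s^2p(x-s)^2}{p(x)}\,dx=\frac{c\eta^2}n\int_0^1p(x)\,dx .$$
This proves b).

*Cases (b)–(e).* There is a concave nondecreasing $V$ such that $w(x)=e^{-V(|x|)}$ is integrable, $p\le Cw$ everywhere, and $p\ge cw$ wherever $p(x-s)>0$ for some $s\ge1$. In (e), take $V=-\log p$ for large $x$ and extend it linearly. Normalise so that $\sum_{s\ge1}w(s)\le1$. Put
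$$\kappa_s=\min\{1,nw(s)\},\qquad K'=\sum_{s\ge1}\kappa_s\asymp K,\qquad\epsilon_s=\eta\sqrt{\kappa_sw(s)/n}\le\eta w(s).$$
Choose a finite set $\mathcal S\subset(K'/4,\infty)$ with $\sum_{\mathcal S}\kappa_s\ge K'/2$. On it, $w(s)\le1/s\le4/K'$.

Let $a_s(x)=\sqrt n\,\epsilon_sp(x-s)/\sqrt{p(x)}$, so that $\Sigma_{ss'}=\int a_sa_{s'}$. With $y=|x-s|$,
$$a_s(x)\le C\eta\sqrt{\kappa_s}\exp\{-V(y)+\tfrac12V(s+y)-\tfrac12V(s)\}.$$
Concavity gives $V(3y/2)+V(y/2)\le2V(y)$. If $s\ge y/2$, it also gives $V(s+y)-V(s)\le V(3y/2)-V(y/2)$, so the exponent is at most $-V(y/2)$. If $s<y/2$, then $V(s+y)\le V(3y/2)$, so the exponent is at most $-\frac12V(y/2)-\frac12V(s)$. Writing $\bar w(x)=w(x/2)$, we obtain
$$a_s(x)\le C\eta\sqrt{\kappa_s}\,\Big[\bar w(x-s)+\sqrt{w(s)\bar w(x-s)}\Big].$$

The sums $\sum_s\bar w(x-s)$ are bounded uniformly in $x$. By Cauchy–Schwarz, $\bar a=\sum_sa_s$ satisfies $\bar a(x)^2\le C\eta^2\sum_s\kappa_s\bar w(x-s)$. Hence $\|\bar a\|_\infty\le C\eta$ and $\|\bar a\|_2^2\le C\eta^2K$. The latter is the total sum of $\Sigma$. A row sum is
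$$\int a_s\bar a\le C\eta\big(\|\bar a\|_\infty+\sqrt{w(s)}\,\|\bar a\|_2\big)\le C\eta^2 .$$
This proves a).

For b), note that $\epsilon_s/w(s)\ge\frac\eta2\sqrt{K'/n}$ on $\mathcal S$. On the other hand,
$$\sum_{\mathcal S}\epsilon_s\le\eta\sqrt{K'/n}\,\Big(\sum_{s>K'/4}w(s)\Big)^{1/2}=o\big(\eta\sqrt{K'/n}\big).$$
On $[s+1,s+2)$ we have $p(x-s)\ge c$ and $p(x)\asymp w(s)$. So for $s\in F$ and large $n$, $p*\mu_F-p\ge c\epsilon_s$ on this interval. Since $\epsilon_s\le w(s)$, it contributes at least $c\epsilon_s^2/w(s)=c\eta^2\kappa_s/n$ to $h^2$. ∎

**Theorem 5.2.** For $\lambda\le\lambda_0$, every centralised sequential test with errors at most $\alpha\le1/4$ has $\sup_{H_1}E_1[N]\ge cn^*$.

**Proof.** Let $n=\lfloor c_0^2n^*\rfloor$ for a small constant $c_0$. For small $\lambda_0$ this integer is large, and (1) gives $n\lambda\le c_0\Gamma(n)$.

Suppose that $\sup_{H_1}E_1[N]\le n/10$. The event $\mathcal E=\{N\le n,\text{ decide }H_1\}$ has probability at least $0.65$ under every alternative, and at most $\alpha$ under $H_0$.

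We construct a prior that puts mass at least $0.95$ on $H_1$, and whose mixture likelihood ratio $\mathcal L$ for the first $n$ slots satisfies $E_0\mathcal L^2\le\alpha^{-1/8}$. Cauchy–Schwarz then gives the contradiction
$$0.36\le\big(E_0[\mathcal L\mathbf 1_{\mathcal E}]\big)^2\le\alpha^{7/8}<0.3 .$$

*Suppose $A\le LK$.* Put $\rho=\sqrt{A/(LK)}$. Give node $l$ the signal law $\mu_{F_l}$, where each $s\in\mathcal S$ belongs to $F_l$ with probability $\rho$, independently over $s$ and $l$.

For two sets $F,F'$, expanding the product gives
$$\int\frac{(p*\mu_F)(p*\mu_{F'})}p\le1+\frac1n\sum_{s\in F,\,s'\in F'}\Sigma_{ss'} .$$
Choose $\eta$ so that the row sums of $\Sigma$ are at most $1/2$. Average first over $F'$ and then over $F$, using $1+\rho(e^x-1)\le e^{2\rho x}$ for $0\le x\le1$. Independence across nodes yields
$$E_0\mathcal L^2\le\exp\Big(4L\rho^2\sum_{s,s'}\Sigma_{ss'}\Big)\le e^{C\eta^2A}\le\alpha^{-1/8}$$
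for a small fixed $\eta$.

The variable $\sum_l\sum_{s\in F_l}\kappa_s$ has mean at least $c\sqrt{LKA}$ and variance at most its mean. Since $K$ is large, it exceeds half its mean with probability at least $0.95$. On that event Lemma 5.1 b) gives total separation at least $c\eta^2\Gamma(n)/n$. This is at least $\lambda$ for small $c_0$.

*Suppose $A>LK$.* Then $n\lambda\le2c_0A$. Give one node the signal law $(1-\epsilon)\delta_0+\epsilon\delta_1$, and the others $\delta_0$. The total variation distance is a constant times $\epsilon$, so $h^2\ge c\epsilon^2$. The $\chi^2$ divergence is $C\epsilon^2$, because $\int p(x-1)^2/p(x)\,dx<\infty$. Take $\epsilon=C\sqrt\lambda\le1$, large enough that $h^2\ge\lambda$. Then $E_0\mathcal L^2\le e^{Cn\lambda}\le\alpha^{-1/8}$ for small $c_0$. ∎

A centralised test can simulate the nodes and the channel. Theorems 4.1 and 5.2 therefore prove Theorem 2.1.

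## VI. Examples

Assume $\lambda\le\min(\lambda_0,b^2/\sigma^2)$ and put $x=\sqrt{LA}/\lambda$. By Theorem 2.1,
$$E_{DD}^*\asymp\frac A\lambda+n_1,\qquad\text{where } n_1=x\sqrt{K(n_1)} .$$
The first term is the order attained by a likelihood ratio test that knows the signal laws. The second is the cost of not knowing them.

| Noise | Order of $K(n)$ | Order of $n_1$ |
|---|---|---|
| Gaussian | $\sqrt{\log n}$ | $x(\log x)^{1/4}$ |
| Laplace, logistic, exponential | $\log n$ | $x(\log x)^{1/2}$ |
| Lognormal, log-variance $\gamma^2$ | $e^{\gamma\sqrt{2\log n}}$ | $x\,e^{\gamma\sqrt{(\log x)/2}}$ |
| Pareto, Student or stable, tail index $a$ | $n^{1/(a+1)}$ | $x^{(2a+2)/(2a+1)}$ |

*Comparison with the entropy test.* Fix $L$ and $\alpha$. Since $K(n)=o(n)$, the optimal delay is $o(\lambda^{-2})$ for every noise considered here. It is $\lambda^{-1+o(1)}$ for Gaussian and lognormal noise, and of order $\lambda^{-4/3}$ for Cauchy noise. The exponent $2$ in the guarantee of [1] is the limit of the optimal exponent as $a\to0$.

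*When knowledge of the signal stops mattering.* The delay has the known-signal order $A/\lambda$ exactly when $LK(A/\lambda)=O(A)$. For tail index $a$, this requires $A$ to be at least of order $L^{1+1/a}\lambda^{-1/a}$. In Cauchy noise, the worst-case delay therefore reaches the known-signal order only at error probabilities as small as $\exp(-cL^2/\lambda)$.

*Spatial diversity.* Fix $\alpha$ and the average separation per node, so that $\lambda$ is proportional to $L$. Within the range of the theorem, a known signal gives delay proportional to $1/L$. Unknown signals give $L^{-1/2}$, up to a logarithmic factor, in Gaussian noise, and $L^{-(a+1)/(2a+1)}$ for tail index $a$.

## VII. Further Generalizations

The FC noise enters only through a tail bound on its averages. Theorem 2.1 thus holds for any i.i.d. zero-mean noise with $Ee^{zZ_k}\le e^{\sigma^2z^2/2}$.

The nodes may also have different known noise densities, chosen from a fixed finite list of types (a)–(e). In Sections IV and V, the product $LK(n)$ arises only by summing over nodes. The same proofs give Theorem 2.1 with $\sum_lK_l(n)$ in its place, and with constants depending on the list.

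## VIII. Conclusions

We have determined the minimax delay for detecting arbitrary additive signals in a broad family of known noises. The bounds match in order simultaneously in the separation, the number of nodes and the error probability. The cost of not knowing the signal is governed by the number of cells that the noise occupies, and it is polynomial for power-law tails. At low SNR, neither decentralisation nor a noisy reporting MAC changes the order. We have not determined the sharp constants, and we have not treated uncertain noise laws or dependence between nodes.
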